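# Subquadratic Querying for Structured Probability Spaces: Beyond the Product Bound for PSDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of a logical constraint under a probabilistic sentential decision diagram (PSDD) can be computed in time $O(s_ns_m)$, where $s_n$ is the size of the PSDD and $s_m$ is the size of an SDD for the constraint on the same vtree. We improve this bound in terms of the matrix rigidity of the cache that the standard algorithm fills. Let $s=s_n+s_m$, and suppose that changing $t$ cache entries brings every cache table down to rank $r$. We compute the exact probability, with high probability, in time $\tilde O((r+1)^6(s+t)^{31/16})$. When the changed entries are spread thinly, the dependence on $s$ becomes nearly linear. The algorithm is not told $r$, $t$ or the changed entries, and it is never asymptotically slower than the standard one. The method extends to the statistics needed for learning from incomplete data. We also exhibit queries that it answers in nearly linear time, although the product of the model and the constraint has nearly quadratic size on every vtree.

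## 1 Introduction

Many distributions of interest range over combinatorial objects, such as rankings, routes and configurations. Logic enters twice when we reason about them. It specifies which objects exist, and it specifies the events that we ask about. *Probabilistic sentential decision diagrams* (PSDDs) [Kisa *et al.*, 2014] address the first need. Choi, Van den Broeck and Darwiche [2015] addressed the second. Their main theorem states that the probability of a *sentential decision diagram* (SDD) of size $s_m$, under a PSDD of size $s_n$ with the same vtree, can be computed in time $O(s_ns_m)$. To our knowledge, this product is still the best general bound.

Their algorithm keeps a cache with an entry for each pair of nodes, and it pays for each pair of elements. This can be wasteful in two ways. A cache of linear size can take quadratic time to fill. A cache of quadratic size can also have a short description. Independence between the model and the constraint produces tables of low rank, shared logical structure produces sparse tables, and negation produces sums of the two.

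In this paper, we address both sources of waste. We hold each table as a low-rank matrix plus a sparse matrix, and we obtain this form from the forms of the two tables below it, without writing out any of the three. No incoherence or genericity assumption is made. The resulting bound is never worse than $O(s_ns_m)$, and it can be better by almost a factor of $\min(s_n,s_m)$. We do not improve the worst case over all diagrams of a given size. As we recall later, a polynomial improvement there would refute the strong exponential time hypothesis.

We first review PSDDs and state the main theorem. We then develop its two ingredients, one for combining compressed tables and one for compressing the result. We next turn to learning, followed by examples and a lower bound. We close with related work.

## 2 Representing Distributions and Constraints

A *vtree* is a full binary tree with one leaf for each Boolean variable. Every node of a normalized SDD [Darwiche, 2011] belongs to a vtree node. At a leaf $X$, it is one of $X$, $\neg X$, $\top$ and $\bot$. At an internal node $v$ with children $v_1,v_2$, it is a list of *elements* $(p,u)$, where the *prime* $p$ belongs to $v_1$ and the *sub* $u$ belongs to $v_2$. The primes are satisfiable, mutually exclusive and exhaustive. The node denotes the disjunction of the formulas $p\wedge u$.

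A PSDD attaches a parameter $\theta$ to each element and a distribution to each terminal $\top$. A node $a$ then induces the distribution $Pr_a=\sum_{(p,u,\theta)\in a}\theta\,Pr_p\,Pr_u$. We drop PSDD elements with $\theta=0$, and we assume that all nodes are reachable from the root.

Fix a PSDD $n$ with distribution $Pr$, and an SDD $m$ for a formula $\alpha$, on the same vtree with at least two leaves. Their sizes $s_n$ and $s_m$ count elements, and $s=s_n+s_m$. We write $s_v$ for the number of elements that the two diagrams have at $v$.

The *table* $C_v$ has a row for each PSDD node $a$ at $v$, a column for each SDD node $b$ at $v$, and entries $C_v[a,b]=Pr_a(b)$. The *cache* is the collection of tables at internal vtree nodes. The root table has the single entry $Pr(\alpha)$. Choi *et al.* [2015] evaluate the recurrence

$$C_v[a,b]=\sum_{(p,u,\theta)\in a}\ \sum_{(p',u')\in b}\theta\,C_{v_1}[p,p']\,C_{v_2}[u,u'] \tag{1}$$

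term by term. Note that each of $C_v$, $C_{v_1}$ and $C_{v_2}$ has at most $s_v$ rows and columns in total.

As in their theorem, arithmetic operations have unit cost. So do comparisons and operations on indices. The notation $\tilde O$ hides powers of $\log(s/\delta)$, where $\delta$ is the allowed failure probability.

## 3 Querying with a Compressed Cache

Call a matrix *$k$-thin* if each of its $a\times b$ submatrices has at most $k(a+b)$ nonzero entries. It suffices, for example, to have at most $k$ nonzeros in every row.

**Definition 1.** The cache is *$(r,t,k)$-compressible* if each of its tables can be written as $C_v=\Lambda_v+E_v$, where $\Lambda_v$ has rank at most $r$, $E_v$ is $k$-thin, and the matrices $E_v$ have at most $t$ nonzeros in total.

Thinness is vacuous for $k=s$. The least possible $t$ is then the sum of the rank-$r$ *rigidities* of the tables, in the sense of Valiant [1977]. Our main result is the following.

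**Theorem 1.** *There is a randomized algorithm that takes a PSDD, an SDD for $\alpha$ on the same vtree, and $\delta\in(0,1/2)$, and always halts in time $O(s_ns_m)$. If the cache is $(r,t,k)$-compressible, then with probability at least $1-\delta$ it returns the exact value of $Pr(\alpha)$ within both of the following time bounds:*

*(a)* $\tilde O\big((r+1)^6\,(s+t)^{31/16}\big)$;

*(b)* $\tilde O(s\,\kappa^3)$, *where* $\kappa=(r+1)+k(r+1)^2$.

Part (a) applies to every instance with $r=0$ and $t$ the number of nonzero cache entries. Evaluating (1) term by term can take time nearly quadratic in $s+t$, even if all zero terms are skipped.[^1] Part (b) gives nearly linear time whenever $r$ and $k$ are polylogarithmic. This can happen even when the tables have full rank and no zero entries.

[^1]: Take six disjoint $\ell$-bit blocks, and let $w=2^\ell$. Let the PSDD be uniform subject to $A\oplus B=C$, and let $\alpha$ be $A'\oplus B'=C'$. Use a vtree that reads $A,A'$ and then separates $B,B'$ from $C,C'$. There are $O(w)$ nodes at each vtree node, so $s+t=O(w^2\log w)$. At the separating node, (1) has $w^4$ positive terms.

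The algorithm inspects a table $C$ only through *probes*. A probe sorts some of the rows into disjoint groups $i\in I$ and some of the columns into disjoint groups $j\in J$. It gives them weights $x_a$ and $y_b$, and returns the matrix

$$D[i,j]=\sum_{a\in i}\sum_{b\in j}x_a\,y_b\,C[a,b].$$

We call $I\times J$ the *shape* of the probe. Section 4 answers probes of $C_v$ from compressed forms of $C_{v_1}$ and $C_{v_2}$. Section 5 gives a procedure `recover` that compresses $C_v$ from a few probes. Algorithm 1 combines the two.

---

**Algorithm 1** `pr-compressed`$(n,m,r,k)$

**input:** a PSDD $n$ and an SDD $m$ on one vtree, and guesses $r,k$.

**output:** $Pr(\alpha)$, or failure.

**main:**

1. **for each** vtree node $v$, children before parents **do**
2. &emsp;**if** $v$ is a leaf **then** write out $C_v$, which has at most four columns
3. &emsp;**else**
4. &emsp;&emsp;**for** $\tau=1,2,4,\dots$ up to $2s^2$, until a call succeeds **do**
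5. &emsp;&emsp;&emsp;call `recover`$(C_v,r,\tau,k)$, answering its probes by Lemma 4
6. &emsp;&emsp;**if** no call succeeded **then** fail
7. **return** the entry of the root table

---

## 4 Combining Compressed Tables

We first isolate the computation in (1). Let $\mathcal A$ be a list of tuples $(i_1,i_2,i_3,x)$ and $\mathcal B$ a list of tuples $(j_1,j_2,j_3,y)$, of total length at most $\sigma$. Let $T_1,T_2$ be matrices, and let $W$ be a set of wanted positions. The *join* consists of the numbers

$$D[i,j]=\sum_{(i_1,i_2,i,x)\in\mathcal A}\ \sum_{(j_1,j_2,j,y)\in\mathcal B}x\,y\,T_1[i_1,j_1]\,T_2[i_2,j_2],\qquad (i,j)\in W.$$

Every probe of $C_v$ is a join with $T_1=C_{v_1}$, $T_2=C_{v_2}$, $\sigma=s_v$ and $W=I\times J$. An element $(p,u,\theta)$ of a node $a$ in group $i$ gives the tuple $(p,u,i,\theta x_a)$, and SDD elements are treated likewise.

A join has three *patterns*: the support of $T_1$, the support of $T_2$, and $W$. We number them $1,2,3$. In Lemmas 1–3, each pattern is stored as adjacency lists for its rows and columns. The first lemma handles patterns of low degree.

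**Lemma 1.** *Suppose pattern $c$ has at most $a_c\ge1$ positions in each row and at most $b_c\ge1$ in each column. For every $S\subseteq\{1,2,3\}$, the join can be computed in time*

$$\tilde O\Big(|W|+\sigma\prod_{c\in S}a_c+\sigma\prod_{c\notin S}b_c\Big).$$

*Proof.* By the symmetry between the lists, assume $3\in S$. Let $S'=S\setminus\{3\}$. We use a dictionary $H$ with default value zero.

For each tuple of $\mathcal B$, set $z_c=j_c$ for $c\in S'$. For $c\notin S$, let $z_c$ range over the rows with $T_c[z_c,j_c]\ne0$. For each choice, add $y\prod_{c\notin S}T_c[z_c,j_c]$ to $H[z_1,z_2,j_3]$.

Then, for each tuple of $\mathcal A$, set $z_c=i_c$ for $c\notin S$. For $c\in S'$, let $z_c$ range over the columns with $T_c[i_c,z_c]\neq0$. Let $j$ range over the columns with $(i_3,j)\in W$. For each choice, add $x\,H[z_1,z_2,j]\prod_{c\in S'}T_c[i_c,z_c]$ to $D[i_3,j]$.

Every nonzero term of the join is added exactly once, and the two passes have the stated cost. ∎

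The second lemma handles patterns with few rows and columns. It uses the result of Le Gall and Urrutia [2018] that a $w\times w^2$ matrix and a $w^2\times w$ matrix can be multiplied with $O(w^{3.252})$ arithmetic operations.

**Lemma 2.** *If each pattern occupies at most $w$ rows and at most $w$ columns, the join can be computed in time $\tilde O(\sigma w+w^{3.252})$.*

*Proof.* Discard the tuples that refer to an unoccupied row or column. Form the matrices

$$F[i,(j_1,i_2)]=\sum_{(i_1,i_2,i,x)\in\mathcal A}x\,T_1[i_1,j_1],\qquad F'[(j_1,i_2),j]=\sum_{(j_1,j_2,j,y)\in\mathcal B}y\,T_2[i_2,j_2].$$

Each tuple contributes to at most $w$ entries. The product $FF'$ contains the join. ∎

Lemma 2 alone evaluates (1) in time $\tilde O(w^{3.252})$ when each diagram has at most $w$ nodes per vtree node, whereas (1) may have $w^4$ terms. We now show that the two lemmas together cover every sparse join.

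**Lemma 3.** *If $\sigma\le Z$ and each pattern has at most $Z$ positions, the join can be computed in time $\tilde O(Z^{31/16})$.*

*Proof.* Split each pattern into parts by grouping the rows that have between $a$ and $2a-1$ positions, for powers of two $a$. Split each part again by grouping the columns that have between $b$ and $2b-1$ positions in that part. A nonempty piece then has these properties:

- Its rows have fewer than $2a$ positions, and its columns fewer than $2b$.
- It occupies at most $Z/a$ rows and at most $Z/b$ columns.
- We have $ab\le Z$, since a column meets at least $b$ of those rows.

The join is linear in each of $T_1$ and $T_2$, and the pieces of $W$ are disjoint. It therefore suffices to treat each of the $O(\log^6Z)$ triples of pieces. Let their parameters be $a_c,b_c$, and put $Y=Z^{15/16}$.

Suppose that two of $a_1,a_2,a_3$ have product at most $Y$. Then so do the smallest two. Let $a_c$ be the largest. If $a_c\ge Z^{1/16}$, then $b_c\le Y$, and we take $S=\{1,2,3\}\setminus\{c\}$. Otherwise $a_1a_2a_3\le Z^{3/16}$, and we take $S=\{1,2,3\}$. In both cases Lemma 1 takes time $\tilde O(ZY)$. The argument is symmetric if two of $b_1,b_2,b_3$ have product at most $Y$.

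In the remaining case, all six of these pairwise products exceed $Y$. Then $a_2a_3\le Z^2/(b_2b_3)<Z^{17/16}$, and hence

$$a_1^2=\frac{(a_1a_2)(a_1a_3)}{a_2a_3}>Z^{13/16}.$$

By symmetry, every $a_c$ and every $b_c$ exceeds $Z^{13/32}$. So Lemma 2 applies with $w=Z^{19/32}$. Its cost is within the bound, because $3.252\cdot19/32<31/16$. ∎

It remains to add the low-rank parts. A set of positions is *$(Z,h)$-sparse* if it has at most $Z$ members, and either at most $h$ in every row or at most $h$ in every column. A *$(\rho,Z,h)$-form* of a matrix writes it as a sum of at most $\rho$ outer products of vectors and two matrices with $(Z,h)$-sparse supports.

**Lemma 4.** *Let $T_1,T_2$ be given in $(\rho,Z,h)$-form, each with at most $\sigma\le Z$ rows and columns, where $h\geq 1$. Let $W$ be $(Z,h)$-sparse with $|W|\le\sigma h$. Then the join can be computed in time*

$$\tilde O\big(\min\{(\rho+1)^2Z^{31/16},\ \sigma h(\rho+h)^2\}\big).$$

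*Proof.* Expand $T_1$ and $T_2$ into their summands, which gives at most $(\rho+2)^2$ joins. An outer product can be absorbed into the weights of the two lists, leaving the $1\times1$ matrix $[1]$ in its place. Lemma 3 now gives the first bound.

For the second bound, apply Lemma 1 with $S$ the set of patterns that have at most $h$ positions per row. There are at most $\rho^2$ joins with two outer products, each of cost $\tilde O(\sigma h)$. There are at most $4\rho$ joins with one, each of cost $\tilde O(\sigma h^2)$. The four remaining joins each cost $\tilde O(\sigma h^3)$. ∎

## 5 Recovering a Compressed Table

We do not try to find the decomposition of Definition 1, which need not be unique. We find a somewhat larger one. The loss does not accumulate along the vtree, since the guarantee at each node depends only on the exact table at that node.

The procedure `recover`$(C,r,\tau,k)$ maintains a set $A$ of active rows and a set $B$ of active columns. Initially all rows and columns are active. It succeeds as soon as $A$ or $B$ is empty, and it fails if this has not happened after $\lambda$ rounds. We describe a round with $|A|\ge|B|$. Otherwise rows and columns exchange roles. Let $M=C[A,B]$, and put

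$$e=\min\{\tau/|A|,\,2k\},\qquad g=8r,\qquad d=\lfloor 8e(g+1)\rfloor+1,\qquad h=d(g+1).$$

1. **Sample.** Draw $g$ rows of $M$ independently and uniformly, and fetch them as a $g\times|B|$ matrix $G$.

2. **Choose columns.** Let $J_1$ index a column basis of $G$. Let $J_2$ index a basis of the remaining columns, and continue up to $J_d$. Some of these sets may be empty. Draw $j$ uniformly from $\{1,\dots,d\}$.

3. **Fit.** Fetch $M[A,J_j]$. For each $i\in A$, find a row vector $c_i$ such that $c_iG$ agrees with the row $M_i$ on $J_j$. This is possible because these columns of $G$ are independent. Let $R$ be the matrix with rows $R_i=M_i-c_iG$. We do not write it out.

4. **Decode.** Repeat the following $\lceil\log_2(8h)\rceil$ times. Put the active columns independently and uniformly into $2h$ buckets. Identify columns with positive integers $b$. For each row $i$ and each bucket, compute $\mu=\sum_b R[i,b]$ and $\mu'=\sum_b b\,R[i,b]$ over the bucket. If $\mu\ne0$ and $b=\mu'/\mu$ is a column of the bucket, *test* whether $R_i$ equals $\mu$ at $b$ and zero on the rest of the bucket. If so, record the entry $R[i,b]=\mu$.

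5. **Remove.** For each row with at most $h$ recorded entries, *test* whether these entries make up all of $R_i$. If so, output $M_i=c_iG+R_i$ and remove $i$ from $A$.

Each test compares two vectors. Following Freivalds [1977], we compare their inner products with a fresh random vector whose entries are uniform in $\{1,\dots,Q\}$. Equal vectors always pass, and unequal vectors pass with probability at most $1/Q$. The sums $\mu$, the sums $\mu'$, and each batch of tests take one probe of $C$, from which we subtract the contribution of the rows $c_iG$.

The next lemma treats the tests as exact. We account for their errors in the proof of Theorem 1.

**Lemma 5.** *Let $C$ have at most $\sigma$ rows and columns in total. There are $h^*=O(\kappa)$ and $Z=O(\lambda(r+1)^2(\sigma+\tau))$ for which the following hold.*

*(i) The procedure makes $\tilde O(\lambda)$ probes, whose shapes are $(Z,h^*)$-sparse and have at most $\sigma h^*$ positions. Its other work takes time $\tilde O(\lambda\min\{(r+1)Z,\ \sigma\kappa^2\})$.*

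*(ii) If it succeeds, it yields an $(8r\lambda,Z,h^*)$-form of $C$.*

*(iii) Suppose $C=\Lambda+E$, where $\Lambda$ has rank at most $r$ and $E$ is $k$-thin with at most $\tau$ nonzeros. Then it fails with probability at most $\sigma^22^{-\lambda}$.*

*Proof.* (i) The two terms in the definition of $e$ give

$$h\le16k(g+1)^2+(g+1),\qquad |A|\,h\le8\tau(g+1)^2+\sigma(g+1).$$

Let $h^*$ be twice the first right-hand side, and let $Z$ be $2\lambda$ times the second. A round makes $O(\log(8h))$ probes. Their shapes have dimensions at most $g\times|B|$, $|A|\times g$ or $|A|\times2h$, so they are as claimed.

The $d$ bases cost $O(d|B|(g+1)^2)$ by Gaussian elimination. The fits cost $O(|A|(g+1)^2)$. Correcting and decoding one probe costs $\tilde O(|A|h(g+1))$. Since $|B|\le|A|$, the last expression bounds all three.

(ii) If a round removes the rows $A'$, it outputs the rectangle $C[A',B]$ as a sum of $g$ outer products and a matrix with at most $h$ nonzeros per row. Extend all of these by zeros. On success, the rectangles of the rounds partition $C$.

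Each row is removed at most once. So the sparse parts from the rounds that remove rows add up to a matrix with at most $h^*$ nonzeros per row and at most $Z$ in all. The same holds for the rounds that remove columns.

(iii) Fix the state at the start of a round, and restrict $\Lambda$ and $E$ to $A\times B$. A row of $E$ now has at most $e$ nonzeros on average, by the bound $\tau$, by thinness, and because $|B|\le|A|$.

Draw a further row $i\in A$, uniformly and independently. Let $U$ be the union of the supports of $E_i$ and of the $g$ sampled rows of $E$. Then $\mathbb E|U|\le e(g+1)\le d/8$. Each of the following events has probability at most $1/8$.

- *The row $\Lambda_i$ is outside the span of the sampled rows of $\Lambda$.* Among $g+1$ rows of $\Lambda$, those outside the span of the others are linearly independent, so there are at most $r$ of them. By exchangeability, the probability is at most $r/(g+1)$.
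- *We have $|U|>d$.* This is bounded by Markov's inequality.
- *The set $U$ meets $J_j$.* It meets at most $|U|$ of the disjoint sets $J_1,\dots,J_d$, and $j$ is drawn independently.

Suppose that none of these occurs. Then $M_i=cG+f$ for some vector $c$ and some $f$ supported in $U$. Hence $R_i=(c-c_i)G+f$. Both $R_i$ and $f$ vanish on $J_j$, so $(c-c_i)G$ vanishes there too.

The columns $J_j$ of $G$ span all its columns outside $J_1\cup\dots\cup J_{j-1}$. So $(c-c_i)G$ is supported in that union. It follows that $R_i$ has at most $(d-1)g+d\le h$ nonzeros.

In each repetition of Step 4, a given nonzero of $R_i$ is alone in its bucket with probability at least $1/2$, and it is then recorded. So all of them are recorded, except with probability at most $1/8$.

Altogether, row $i$ is removed with probability at least $1/2$. Each round therefore at least halves $|A||B|$ in expectation. After $\lambda$ rounds, this integer is nonzero with probability at most $\sigma^22^{-\lambda}$. ∎

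*Proof of Theorem 1.* Set $\lambda=\lceil\log_2(2s^3/\delta)\rceil$. Run Algorithm 1 for all pairs of guesses from $\{0,1,2,4,\dots\}$ that are at most $2s$. Interleave these $O(\log^2s)$ runs, giving them half of the time in total. Give the other half to the algorithm of Choi *et al.* [2015], and return the first value produced. This always takes time $O(s_ns_m)$.

The runs make at most $\mathrm{poly}(s,\lambda)$ tests. For a suitable $Q=\mathrm{poly}(s/\delta)$, they behave as with exact tests, except with probability at most $\delta/2$. With exact tests, Lemma 5(ii) and induction on the vtree show that any value returned equals $Pr(\alpha)$.

We may assume $r,k\le s$. Consider the run whose guesses are $r$ and $k$ rounded up, which at most doubles them. Let $t_v$ count the nonzeros of $E_v$, and put $s_v=t_v=0$ at leaves. There are at most $s$ internal vtree nodes. By Lemma 5(iii), except with probability $\delta/2$, each of them is completed with $\tau\le\max\{1,2t_v\}$.

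In that event, the child tables and the probes at an internal node $v$ satisfy the hypotheses of Lemma 4 with $\sigma=s_v$, $\rho=\tilde O(r)$, $h=O(\kappa)$ and

$$Z=\tilde O\big((r+1)^2z_v\big),\qquad z_v=\sum_{u\in\{v,v_1,v_2\}}(s_u+t_u).$$

By Lemmas 4 and 5(i), the work at $v$ is both $\tilde O((r+1)^{2+31/8}z_v^{31/16})$ and $\tilde O(s_v\kappa^3)$. We have $\sum_vz_v\le2(s+t)$ and $\sum_vs_v=s$, so summing over $v$ gives (a) and (b). ∎

## 6 Learning with a Compressed Cache

The EM algorithm of Choi *et al.* [2015] treats each example as a formula $\alpha$. For every element $(p,u,\theta)$ of a PSDD node $a$, it needs $Pr(p,\gamma_a\mid\alpha)$. Here the *context* $\gamma_a$ is the event that evaluation reaches $a$. It needs the analogous probabilities for terminals. We call these the *EM statistics* of $\alpha$.

We obtain them from a downward pass. Define *outside tables* by $O_{\mathrm{root}}=[1]$ and

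$$O_{v_1}[p,p']=\sum_{a,b}\ \sum_{(p,u,\theta)\in a}\ \sum_{(p',u')\in b}\theta\,O_v[a,b]\,C_{v_2}[u,u'], \tag{2}$$

where the inner sums range over the elements with the given primes. The table $O_{v_2}$ is defined symmetrically.

**Theorem 2.** *Suppose $Pr(\alpha)>0$, and the tables $C_v$ and $O_v$ at internal vtree nodes are together $(r,t,k)$-compressible. With probability at least $1-\delta$, all EM statistics of $\alpha$ can be computed exactly within $r+1$ times the bounds (a) and (b).*

*Proof.* By (2), a probe of $O_{v_1}$ is a join of $O_v$ and $C_{v_2}$ over the elements at $v$, and similarly for $O_{v_2}$. So the proof of Theorem 1, applied from the root downward, yields forms of all internal outside tables. A leaf table has at most four columns and takes one more join.

Substituting (1) into the identity at the parent shows, by induction, that at every vtree node $v$,

$$Pr(\alpha)=\sum_{a,b}O_v[a,b]\,C_v[a,b]. \tag{3}$$

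The table $O_v$ involves no parameter at or below $v$. An instantiation's probability is the product of the parameters that it selects. It selects $(p,u,\theta)\in a$ exactly when it satisfies $p\wedge\gamma_a$ [Kisa *et al.*, 2014]. Hence $Pr(p\wedge\gamma_a\wedge\alpha)$ is $\theta$ times the derivative of (3) with respect to $\theta$, with the parameters treated as independent.

At an internal node, we evaluate (3) with one $1\times1$ probe for each outer product in the form of $O_v$, and one join for each of its two sparse parts. This takes $\tilde O(r+1)$ applications of Lemma 4. The algorithms of Section 4 never branch on the list weights, so they form a straight-line program in the parameters at $v$. All first derivatives of such a program can be computed at a constant multiple of its cost [Baur and Strassen, 1983].

For a terminal $a=X{:}\theta$ at a leaf $v$, we have $Pr(X\wedge\gamma_a\wedge\alpha)=\theta\sum_{b:\,X\models b}O_v[a,b]$, and similarly for $\neg X$. Dividing by $Pr(\alpha)$ completes the computation. ∎

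## 7 Examples and Limits

### 7.1 Total Rankings

Choi *et al.* [2015] encode rankings of $\ell$ items with a block of $\ell$ indicator variables for each position. Each block has a right-linear vtree, and the blocks are attached to a right-linear spine. Take any PSDD on this vtree that is supported on total rankings. Let $\alpha$ say that the instantiation is a total ranking that obeys a given set of pairwise preferences. We use its canonical SDD, in which the subs are restrictions of the formula and each prime collects the assignments that give the same restriction.

**Proposition 1.** *For both $\alpha$ and $\neg\alpha$, the cache is $(\ell+2,\,s,\,1)$-compressible.*

*Proof.* A PSDD node on the spine places one fixed set of items, namely those left over by any prefix that reaches it. A satisfiable spine node of $\alpha$ also places a fixed set. It is determined by that set, since it only requires the preferences within the set to hold. So a spine table has at most one nonzero per row. For $\neg\alpha$, the table is the all-ones matrix minus this one.

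Inside a block, every SDD node is constant on the assignments with two or more true variables. Such functions span a space of dimension at most $\ell+2$. Since $Pr_a(b)$ is linear in the indicator function of $b$, these tables have rank at most $\ell+2$. ∎

Theorem 1 thus takes time $\tilde O((s_n+s_m)\,\mathrm{poly}(\ell))$, where both sizes may be exponential in $\ell$. A hand-written dynamic program over sets of items would achieve this too. Algorithm 1 does so with no knowledge of rankings.

### 7.2 Queries with No Small Product

One might instead minimize the diagrams, or move them to a better vtree, and then multiply them. The cost of this approach is governed by *cut rank*. The cut rank of a function at a vtree node is the rank of its matrix of values, with rows indexed by assignments inside the node and columns by assignments outside it. Every tree tensor network has at least that dimension at the node [de Colnet and Szeider, 2026, Proposition 3.1]. In particular, a PSDD has at least that many nodes there.

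**Proposition 2.** *For every $\ell\ge3$, there are a PSDD and an SDD of size $O(\ell2^\ell)$ on one vtree whose cache is $(1,0,0)$-compressible, while on every vtree the function $Pr(\mathbf x)\,[\mathbf x\models\alpha]$ has cut rank at least $4^\ell/64$ at some node.*

*Proof.* Choose $H\in\mathbb F_2^{2\ell\times27\ell}$ such that any $9\ell$ of its columns have rank at least $2\ell-3$. A uniformly random $H$ fails only if four independent vectors annihilate some $9\ell$ columns. This has probability at most $2^{27\ell}2^{8\ell}2^{-36\ell}<1$. Let $H_1$ and $H_2$ be the top and bottom halves of $H$.

Use a right-linear vtree on blocks $X,Y,Z$ of $27\ell$, $\ell$ and $\ell$ variables. Let the PSDD be uniform subject to $Y=H_1X$, and let $\alpha$ be $Z=H_2X$. Each diagram only tracks an $\ell$-bit partial sum, which gives the sizes.

Under every PSDD node on the spine, the remaining $Z$ variables are uniform and independent of the other variables. Every satisfiable SDD node there prescribes their values as a function of the other variables. So all rows of a table are equal.

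Now take any vtree. Descend from its root into the child with more $X$ variables, until at most $18\ell$ remain. This gives a node with at least $9\ell$ of the $X$ variables on each side. The spans of the two corresponding sets of columns of $H$ intersect in dimension at least $2\ell-6$.

Set $Y=Z=0$. The function is then nonzero exactly when the two sides contribute the same vector to $HX$. For each vector in the intersection, choose an assignment on each side that contributes it. This gives a nonsingular diagonal submatrix of order at least $2^{2\ell-6}$. ∎

Theorem 1 answers these queries in time $2^\ell\,\mathrm{poly}(\ell)$. Any method that builds the product as a PSDD or a tree tensor network needs time $\Omega(4^\ell)$.

### 7.3 The Worst Case

Some condition on the instance is unavoidable. The next argument is not new in substance. It adapts the known lower bound for intersecting two automata [de Oliveira Oliveira and Wehar, 2020].

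**Proposition 3.** *Under the randomized strong exponential time hypothesis, no word-RAM algorithm decides whether $Pr(\alpha)>0$ in time $O(s^{2-\varepsilon})$, for any $\varepsilon>0$.*

*Proof.* Take two lists $(a_i)$ and $(b_j)$, each of $2^\ell$ vectors in $\{0,1\}^{\ell^2}$. Under the hypothesis, deciding whether some $a_i$ is orthogonal to some $b_j$ takes time $2^{(2-o(1))\ell}$ [Williams, 2005].

Use a right-linear vtree on two $\ell$-bit indices $I,J$, followed by a block $Z$ of $\ell^2$ bits. Let the PSDD draw $I$ and $J$ uniformly and set $Z=a_I$. Let $\alpha$ say that $Z$ is orthogonal to $b_J$. Each diagram tracks one index, so $s=O(\ell^22^\ell)$. We have $Pr(\alpha)>0$ exactly when an orthogonal pair exists. ∎

## 8 Conclusion and Related Work

We have shown that the quadratic cost of querying a PSDD can be avoided when the cache is not rigid, and that the structure needed for this can be found during the computation. The result is asymptotic. It uses randomness and exact arithmetic, and part (a) uses fast matrix multiplication. We do not claim that its exponents are optimal.

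The closest earlier result is Theorem 1 of Choi *et al.* [2015], together with its refinement to a sum of products over vtree nodes. Shen *et al.* [2016] and Vergari *et al.* [2021] extend the underlying multiplication to other circuits, at the same product cost. Zhang *et al.* [2025] and Berkholz *et al.* [2026] move circuits between vtrees. De Colnet and Szeider [2026] represent functions at their cut ranks, and low-rank recompression is standard for tensor networks [Oseledets, 2011]. Cut ranks describe one function at a time. Our parameters describe the interaction of two, and Proposition 2 shows that they can be far smaller.

Our proofs adapt several known techniques. Lemma 2 is the usual contraction of tree tensor networks, carried out with fast matrix multiplication (see Austrin *et al.* [2019]). Lemma 3 follows the degree-splitting method of Alon *et al.* [1997], which Abo Khamis *et al.* [2025] develop for general joins. Hashing has been used to recover sparse matrix products by Pagh [2013] and Abboud *et al.* [2024].

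Sampling rows and removing those that they explain comes from low-rank approximation [Chierichetti *et al.*, 2017; Bringmann *et al.*, 2017]. Decoding from disjoint column bases comes from nearest-codeword algorithms [Berman and Karpinski, 2002; Alon *et al.*, 2009]. Those algorithms work with an explicit input, and reading an explicit table would already take quadratic time here. The main step in our proof is to perform the recovery exactly, from a polylogarithmic number of probes that are themselves sparse joins.

## References

[Abboud *et al.*, 2024] A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *Proceedings of SODA*, 2024.

[Abo Khamis *et al.*, 2025] M. Abo Khamis, X. Hu, and D. Suciu. Fast matrix multiplication meets the submodular width. In *Proceedings of PODS*, 2025.

[Alon *et al.*, 1997] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17, 1997.

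[Alon *et al.*, 2009] N. Alon, R. Panigrahy, and S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. In *Proceedings of APPROX-RANDOM*, 2009.

[Austrin *et al.*, 2019] P. Austrin, P. Kaski, and K. Kubjas. Tensor network complexity of multilinear maps. In *Proceedings of ITCS*, 2019.

[Baur and Strassen, 1983] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

[Berkholz *et al.*, 2026] C. Berkholz, M. Micun, and I. Razgon. Restructuring tree decision diagrams. arXiv:2609.21842, 2026.

[Berman and Karpinski, 2002] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. In *Proceedings of SODA*, 2002.

[Bringmann *et al.*, 2017] K. Bringmann, P. Kolev, and D. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In *Proceedings of NIPS*, 2017.

[Chierichetti *et al.*, 2017] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In *Proceedings of ICML*, 2017.

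[Choi *et al.*, 2015] A. Choi, G. Van den Broeck, and A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. In *Proceedings of IJCAI*, 2015.

[Darwiche, 2011] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. In *Proceedings of IJCAI*, 2011.

[de Colnet and Szeider, 2026] A. de Colnet and S. Szeider. Factor rank: A canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.

[de Oliveira Oliveira and Wehar, 2020] M. de Oliveira Oliveira and M. Wehar. On the fine grained complexity of finite automata non-emptiness of intersection. In *Proceedings of DLT*, 2020.

[Freivalds, 1977] R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

[Kisa *et al.*, 2014] D. Kisa, G. Van den Broeck, A. Choi, and A. Darwiche. Probabilistic sentential decision diagrams. In *Proceedings of KR*, 2014.

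[Le Gall and Urrutia, 2018] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith-Winograd tensor. In *Proceedings of SODA*, 2018.

[Oseledets, 2011] I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

[Pagh, 2013] R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5, 2013.

[Shen *et al.*, 2016] Y. Shen, A. Choi, and A. Darwiche. Tractable operations for arithmetic circuits of probabilistic models. In *Proceedings of NIPS*, 2016.

[Valiant, 1977] L. Valiant. Graph-theoretic arguments in low-level complexity. In *Proceedings of MFCS*, 1977.

[Vergari *et al.*, 2021] A. Vergari, Y. Choi, A. Liu, S. Teso, and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. In *Proceedings of NeurIPS*, 2021.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

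[Zhang *et al.*, 2025] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. In *Proceedings of AISTATS*, 2025.
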